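# A Square-Root Law for Contact Tracing over an Entire Epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact tracer who can quarantine only $B$ people per round would like to minimize the final size of an outbreak. Li et al. formulated this as a Markov Decision Process, MinTotalInf, and proved guarantees for a one-step substitute. We determine the approximability of the full problem on arbitrary $n$-node networks. We assume a known network, independent transmissions with probabilities at least $q$, a one-round infectious period, observed infections, and full compliance. Let $\mathrm{OPT}(B)$ be the least expected number of infections achievable by an adaptive policy with budget $B$. We give a randomized polynomial-time policy that has at most $(1+\epsilon)\mathrm{OPT}(B)$ expected infections and quarantines $O(\sqrt{B\cdot\mathrm{OPT}(B)}\,\log n/(q\epsilon^2))$ people per round. The policy is a fixed watch list, computed from simulated outbreaks by minimum cuts. The square root is optimal unless PSPACE = BPP. More precisely, fix $q\in(0,1)$ and $a,b>0$. Coming within a factor $n^b$ of the optimum with $n^a$ times the budget is possible in randomized polynomial time if $2a+b>1$, and is PSPACE-hard if $2a+b<1$.

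## 1 Introduction

Contact tracing is a sequential task. In each round, a health department sees the contacts of the current cases and asks some of them to quarantine, before it knows which of them were infected. Its capacity is limited, and the contacts it passes over produce the cases of the next round.

Li et al. [2021] modeled this task as a Markov Decision Process (MDP) on a contact network. Their objective, MinTotalInf, is the expected number of infections at the end of the epidemic. Their theorems concern a substitute, MinExposed, which counts only the infections two steps from the current cases. The effect of their algorithms on the final size was measured by simulation. This leaves open the question that motivates the model: what can an efficient policy guarantee over the whole epidemic?

The difficulty is that a single missed contact can infect most of the network. It is therefore natural to allow extra capacity. Call a policy an *$(\alpha,\beta)$-approximation* if it uses budget $\alpha B$ and has at most $\beta\cdot\mathrm{OPT}(B)$ expected infections. When transmission probabilities are bounded below by a constant, an $(n^a,n^b)$-approximation is trivial for $a+b>1$. Either the optimum is so large that doing nothing suffices, or we can afford to quarantine every contact of the index cases.

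**Our contributions.** We find the true trade-off in the model of Section 3, which has a known network, independent transmissions and full compliance.

- We prove that for every fixed rational transmission probability $q\in(0,1)$, an $(n^a,n^b)$-approximation is PSPACE-hard when $2a+b<1$. This holds for undirected networks with one index case and $B=1$ (see Section 4).
- We give a polynomial-time policy, WatchList, that competes with a *clairvoyant* who knows the outcome of every transmission in advance. Suppose the clairvoyant isolates $K\ge1$ people in total, in expectation, and all transmission probabilities are at least $q$. Then WatchList matches its expected outbreak size within $1+\epsilon$ using $O(K\log n/(q\epsilon^2))$ quarantines per round (see Section 5.1).
- We deduce that a budget of $O(\sqrt{B\cdot \mathrm{OPT}(B)}\log n/(q\epsilon^2))$ suffices to come within $1+\epsilon$ of $\mathrm{OPT}(B)$. For fixed $q$, this gives an $(n^a,n^b)$-approximation whenever $a,b>0$ and $2a+b>1$, matching the hardness result (see Section 5.2).

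## 2 Related Work

Li et al. [2021] show that MinExposed is NP-hard and approximate it within a factor that depends on the degrees. Meister and Kleinberg [2022] study a race between a tracer and an infection on a growing tree. Tennenholtz et al. [2017] study sequential vaccination against a random infection and find an optimal policy for regular trees. Drakopoulos et al. [2014] give a curing policy for SIS epidemics whose budget is governed by the cutwidth. To our knowledge, no nontrivial guarantee against the optimal policy for MinTotalInf was known on general networks.

More is known when the spread is deterministic. For the firefighter problem, Anshelevich et al. [2012] prove that maximizing the number of saved nodes is NP-hard to approximate within $n^{1-\epsilon}$. They also give an $O(\sqrt n)$-approximation for the minimum budget, and the pigeonhole step in our Lemma 4 is in the spirit of that bound. Adjiashvili et al. [2016] obtain a constant factor on trees.

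For interventions made once, at the start, Hayrapetyan et al. [2005] introduced the minimum-cut trade-off between removals and infections that we use as a subroutine. The algorithm closest to ours is due to Babay et al. [2022]. They apply that subroutine to a sampled network and obtain a constant bicriteria approximation for edge removal, provided every cut has $\Omega(\log n)$ live edges in expectation. On general networks they obtain $(O(n^{2/3}),O(n^{2/3}))$. We need no condition on cuts, since our policy steers the real epidemic to behave like the sampled one. Steering a product distribution online has been studied in another setting by Etesami et al. [2020].

Interactive proofs were used to show PSPACE-hardness of approximating stochastic problems by Condon et al. [1997], and more recently for online matching by Papadimitriou et al. [2021]. We start from the protocol of Shamir [1992], in the form given by Shen [1992]. Our intermediate problem is a stochastic relative of minimum proof length [Alekhnovich et al., 2001], and our use of hashing to enlarge a gap resembles the use of dispersers by Umans [1999].

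## 3 Preliminaries

Let $G=(V,E)$ be a contact network with $n\ge2$ nodes and a nonempty set $I_0$ of index cases. Each edge gives two arcs, and arc $(u,v)$ has a transmission probability $q_{uv}\in[q,1]$, where $q>0$.

Round $t=0,1,\dots$ begins with a set $I_t$ of *spreaders* and a set $S_t$ of susceptible nodes, where $S_0=V\setminus I_0$. The *contacts* are $C_t=N(I_t)\cap S_t$; Li et al. call this set $V_1$. The policy, having seen all earlier rounds, chooses a set $Q_t\subseteq C_t$ to quarantine. Each $v\in C_t$ is then infected independently with probability
$$p_t(v)=1-\prod_{u\in I_t\cap N(v)}(1-q_{uv}).$$
The newly infected nodes outside $Q_t$ form $I_{t+1}$. Those in $Q_t$ recover without spreading, so we assume full compliance. Uninfected contacts remain susceptible, and nobody is infected twice. There are at most $n$ rounds.

**The MinTotalInf Problem:** Given $G$, $I_0$, the transmission probabilities and an integer $B\ge1$, find a policy with $|Q_t|\le B$ in every round that minimizes the expected number of nodes ever infected, including $I_0$. We write $\mathrm{OPT}(B)$ for the minimum.

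Each arc is tried at most once. We may therefore draw in advance the set $\omega$ of *live* arcs, which contains each $(u,v)$ independently with probability $q_{uv}$. For $X\subseteq V\setminus I_0$, call an arc *$X$-open* if it is live and its tail is not in $X$. Let $R(\omega,X)$ be the set of nodes reachable from $I_0$ along $X$-open arcs. This is the outbreak that results from isolating $X$.

## 4 MinTotalInf is PSPACE-Hard to Approximate

**Theorem 1.** *Fix a rational $q\in(0,1)$ and constants $a,b>0$ with $2a+b<1$. Consider networks with one index case in which every transmission probability equals $q$. Given such a network and a number $k$, it is PSPACE-hard to distinguish*
$$\mathrm{OPT}(1)\le k\qquad\text{from}\qquad \mathrm{OPT}(\lfloor n^a\rfloor)>4n^bk.$$
*Hence no randomized polynomial-time policy is an $(n^a,n^b)$-approximation unless PSPACE = BPP.*

The reduction exploits immunity. A large group that is exposed all at once overwhelms the tracer, but it is harmless if its members were infected earlier, one at a time. Such a group can record that a fact has been proved. We first construct a hard game about proving facts, and then embed it in a network.

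### 4.1 Derivation Games

A *derivation game* has a set of facts, one of which is the *goal*, and a fixed sequence of steps. Initially no fact holds, and a fact that holds does so forever. There are three kinds of steps.

- A *move* is a list of rules, each with a set of premises and one conclusion. No conclusion of a move is a premise in that move. The prover *fires* any subset of the rules whose premises hold, and their conclusions then hold.
- A *toss* draws a fair bit and grants one of two facts accordingly.
- A *$\theta$-coin* succeeds with probability $\theta$, in which case it grants one fact. Otherwise it does nothing.

The prover sees all outcomes, and wins if the goal holds at the end. It is *frugal* if it fires at most one rule per move. It is *$U$-bounded* if it never fires more than $U$ rules in total.

**Lemma 1.** *Fix an integer $d\ge1$. Let $\psi$ be a quantified Boolean formula, let $F$ be a power of two exceeding a suitable polynomial in $|\psi|$, and let $U=F^d$. In time polynomial in $F$ we can build a game of moves and tosses, with at most $F^5$ steps, at most $UF^5$ rules per move and $O(UF^{10})$ facts, such that:*

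1. *if $\psi$ is true, some frugal prover always wins;*
2. *if $\psi$ is false, every $U$-bounded prover wins with probability at most $2/U$.*

*Proof.* We may assume that $\psi$ is prenex, with a CNF matrix in which each variable occurs at most three times. To arrange this, replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications.

Let $\mathbb F$ be the field with $F$ elements. The arithmetization of Shen [1992] gives $h=\mathrm{poly}(|\psi|)$, coordinates $j_1,\dots,j_h$, and multivariate polynomials $f_0,\dots,f_h$ over $\mathbb F$ with the following properties.

- Each $f_t$ has degree at most 3 in each variable.
- The polynomial $f_0$ is the constant 1 if $\psi$ is true and 0 otherwise, and $f_h$ can be evaluated in polynomial time.
- If $g$ is the univariate polynomial obtained from $f_t$ by fixing all coordinates except $j_t$ according to a point $y$, then $f_{t-1}(y)=O_t(g,y_{j_t})$.

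Here $O_t(g,\xi)$ is a prescribed one of $g(0)g(1)$, $\;1-(1-g(0))(1-g(1))$ and $(1-\xi)g(0)+\xi g(1)$.

Given challenges $r_1,\dots,r_h\in\mathbb F$, let $y^0=0$, and obtain $y^t$ from $y^{t-1}$ by setting coordinate $j_t$ to $r_t$. Let $\xi_t=y^{t-1}_{j_t}$, which is 0 or an earlier challenge. Let $g_t$ be the restriction of $f_t$ at $y^{t-1}$ described above. Then
$$O_t(g_t,\xi_t)=f_{t-1}(y^{t-1}),\qquad g_t(r_t)=f_t(y^t).\tag{1}$$

*Construction.* Write $U=2^u$. We define blocks of steps $P_0,P_1,\dots$, each having an output fact $\mathsf{out}(z)$ for every *address* $z\in\{0,1\}^u$. Every copy of a block has its own facts and tosses. Block $P_0$ is one move with a premise-free rule for each output.

Below, $g$ ranges over the $F^4$ polynomials of degree at most 3. A bracketed premise denotes the set of facts recording the relevant bits. A rule is included for every possible choice of its parameters.

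Block $P_i$ begins with a move whose premise-free rules conclude $\mathsf{claim}_0(z,1)$. For $t=1,\dots,h$, it then runs the following phase.

1. A move with rules $\mathsf{claim}_{t-1}(z,O_t(g,\xi))\wedge[\xi_t=\xi]\Rightarrow\mathsf{msg}_t(z,g)$.
2. Tosses that define an independent uniform $H(g)\in\{0,1\}^u$ for every $g$.
3. A new copy of $P_{i-1}$, whose outputs we call $\mathsf{out}'(z)$.
4. A move with rules $\mathsf{out}'(z)\Rightarrow\mathsf{shift}_{t,0}(z,g)$. Then, for $j=1,\dots,u$, a move with rules
$$\mathsf{shift}_{t,j-1}(z,g)\wedge[H(g)_j=\beta]\Rightarrow\mathsf{shift}_{t,j}(z\oplus\beta \mathbf e_j,g),$$
where $\mathbf e_j$ is the $j$-th unit vector.
5. Tosses that define a uniform $r_t\in\mathbb F$.
6. A move with rules $\mathsf{msg}_t(z,g)\wedge\mathsf{shift}_{t,u}(z,g)\wedge[r_t=r]\Rightarrow\mathsf{claim}_t(z,g(r))$.

Thus $\mathsf{shift}_{t,u}(z,g)$ can be derived exactly when $\mathsf{out}'(z\oplus H(g))$ holds.

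After the last phase, the block evaluates a Boolean circuit for $f_h(y^h)$, with one move per gate and one fact for each value of each gate. A final move has rules $\mathsf{claim}_h(z,v)\wedge[f_h(y^h)=v]\Rightarrow\mathsf{out}(z)$.

The game is $P_{4d}$, with goal $\mathsf{out}(0)$. Each move has at most $UF^5$ rules. The lengths of the blocks satisfy $T_i\le hT_{i-1}+F^4\,\mathrm{poly}(|\psi|,u)$. Since $d$ is fixed, taking $F$ large enough ensures $T_{4d}\le F^5$ and $F\ge(9hu)^2$. The number of facts is $O(UF^{10})$.

*Completeness.* Suppose $\psi$ is true. By induction on $i$, a frugal prover can derive any one output $\mathsf{out}(z)$ of $P_i$ chosen at the start of the block. In phase $t$ it derives $\mathsf{msg}_t(z,g_t)$, observes $H$, and derives $\mathsf{out}'(z\oplus H(g_t))$ in the inner block. By (1), it then obtains $\mathsf{claim}_t(z,f_t(y^t))$. The final move yields $\mathsf{out}(z)$.

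*Soundness.* Suppose $\psi$ is false, and fix a $U$-bounded prover. Let $E_i$ be the largest expected number of outputs derived in any copy of $P_i$. Then $E_0\le U$.

Consider phase $t$ of a copy of $P_i$. The set $Z$ of pairs $(z,g)$ for which $\mathsf{msg}_t(z,g)$ holds is fixed before $H$ is drawn, and $|Z|\le U$. For a given $z'$, the number of pairs in $Z$ with $z\oplus H(g)=z'$ is a sum of independent indicators, one per $g$, with mean at most 1. It reaches $3u$ with probability at most $1/(3u)!\le U^{-3}$. So, except with probability $U^{-2}$, each inner output serves at most $3u$ pairs.

Let $Z'\subseteq Z$ consist of the pairs for which $\mathsf{shift}_{t,u}(z,g)$ also holds. It follows that
$$\mathbb E|Z'|\le 3uE_{i-1}+1/U.$$
Call $(z,g)\in Z'$ *lucky* if $g\ne g_t$ but $g(r_t)=g_t(r_t)$. Both $Z'$ and $g_t$ are fixed before $r_t$ is drawn, so each pair is lucky with probability at most $3/F$.

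Suppose no pair with address $z$ is lucky in any phase. We claim that every derived $\mathsf{claim}_t(z,v)$ has $v\ne f_t(y^t)$. This holds for $t=0$ because $f_0=0$. If it holds for $t-1$, then (1) shows that every derived $\mathsf{msg}_t(z,g)$ has $g\neq g_t$, and the absence of lucky pairs gives the claim for $t$. In particular, $\mathsf{out}(z)$ is not derived. Therefore
$$E_i\le \frac{3h}{F}\left(3uE_{i-1}+\frac1U\right)\le F^{-1/2}\left(E_{i-1}+\frac1U\right).$$
This gives $E_i\le F^{-i/2}U+1/U$, and so $E_{4d}\le2/U$. ∎

### 4.2 Replacing Tosses by Coins

A transmission can signal that a random event occurred, but not that it failed to occur. We therefore replace tosses by coins. The idea is to let the coins generate a nearly critical branching process, and to play the game along each of its lineages.

**Lemma 2.** *Fix $q\in(0,1)$ and $d\ge16$, and let $\psi,F,U$ be as in Lemma 1, with $F$ sufficiently large. In time polynomial in $F$ we can build a game of moves and $\theta$-coins, where $\theta=q^j$ and $j=O(\log F)$. It has at most $F^{120}$ steps and at most $UF^{120}$ rules and facts, and:*

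1. *if $\psi$ is true, some frugal prover wins with probability at least $1-e^{-F}$;*
2. *if $\psi$ is false, every $U$-bounded prover wins with probability at most $1/4$.*

*Proof.* Start from the game of Lemma 1. Let $T=F^5$, and let $\tau\le T$ be its number of tosses. Put $A=T^3$, let $\theta$ be the largest power of $q$ not exceeding $T^{-8}$, and let $J=\lceil1/(2\theta)\rceil$. Note that $1\le2\theta J\le1+2\theta$.

Add a fact $\mathsf{alive}$. For each fact $f$, *generation* $s\in\{0,\dots,\tau\}$ and *label* $i\in[J]$, create a fact $(f,s,i)$. Generation $s$ is the part of the game in which exactly $s$ tosses have been made. The new game is as follows.

- It begins with $A$ moves, whose premise-free rules conclude $(\mathsf{alive},0,i)$ for $i\le A$.
- Each old move of generation $s$ becomes $2A$ identical moves. They contain a copy of every old rule for every label $i$, with the extra premise $(\mathsf{alive},s,i)$.
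- The $s$-th toss becomes $2J^2$ coins, granting facts $c_s(i,i',\beta)$ for $i,i'\in[J]$ and $\beta\in\{0,1\}$. These are followed by $2A(T+1)$ identical moves containing all rules
$$(f,s-1,i)\wedge c_s(i,i',\beta)\Rightarrow(f,s,i'),\qquad(\mathsf{alive},s-1,i)\wedge c_s(i,i',\beta)\Rightarrow(o_\beta,s,i'),$$
where $o_\beta$ is the fact that the old toss grants on outcome $\beta$.
- A last move derives the new goal from any fact $(\mathsf{goal},\tau,i)$.

There are $O(T^{17})$ steps and $O(UT^{23})$ rules and facts, which gives the stated bounds.

Call the labels $1,\dots,A$ *present* in generation 0. Call $i'$ present in generation $s$ if some coin $c_s(i,i',\beta)$ succeeded with $i$ present in generation $s-1$. Only present labels can hold facts.

Suppose $N\in[A/2,2A]$ labels are present in one generation. The number in the next is binomial with mean $J(1-(1-\theta)^{2N})=N(1\pm O(T^{-5}))$. By the Chernoff bound, it lies in $N(1\pm\frac1{2T})$ except with probability $e^{-\Omega(A/T^2)}=e^{-\Omega(T)}$. Hence, except with probability $e^{-F}$, every generation has between $A/2$ and $2A$ present labels.

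*Completeness.* For each present label, the prover chooses one successful coin from a present parent. It copies the parent's facts, of which there are at most $T$, and adds $o_\beta$. It then continues the winning strategy of Lemma 1 for that history. On the event above, there are enough moves to do this frugally, and some label survives to the end.

*Soundness.* A *collision* occurs when a label receives two successful coins from present parents. The probability of a collision is at most $e^{-F}+TJ(4A\theta)^2=O(1/T)$.

Suppose the prover wins without a collision. Trace the winning label back through its unique ancestors. This gives labels $\mathbf i=(i_0,\dots,i_\tau)$ with $i_0\le A$, and bits $\boldsymbol\beta=(\beta_1,\dots,\beta_\tau)$, for which the following event $\mathcal W(\mathbf i,\boldsymbol\beta)$ occurs: all coins $c_s(i_{s-1},i_s,\beta_s)$ succeed, and the old rules fired for these labels form a legal winning play of the old game with outcomes $\boldsymbol\beta$.

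We bound these events by the spine argument for branching processes [Lyons et al., 1995]. Fix $\mathbf i$, and define a prover for the old game that simulates the new one. When its $s$-th toss shows $\beta_s$, it makes $c_s(i_{s-1},i_s,\beta_s)$ succeed and draws the other coins itself. It fires the old rules that are fired for the labels in $\mathbf i$, whenever this is legal. This prover is $U$-bounded, so Lemma 1 gives
$$\sum_{\boldsymbol\beta}2^{-\tau}\,\frac{\Pr[\mathcal W(\mathbf i,\boldsymbol\beta)]}{\theta^{\tau}}\le\frac2U.$$
Summing over the $AJ^\tau$ choices of $\mathbf i$, the probability of a win without a collision is at most $2A(2\theta J)^\tau/U\le4F^{15-d}$. For large $F$, the total is at most $1/4$. ∎

### 4.3 The Contact Network

*Proof of Theorem 1.* By increasing $a$ slightly, we may assume it is rational. Choose an integer $m$ with $(1-2a-b)m>242$, and let $d=\lceil bm\rceil+121$. Then
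$$d+120+2am<m,\qquad d-120\ge bm+1.\tag{2}$$
Given $\psi$, take the game of Lemma 2, with $F$ a sufficiently large power of two that is polynomial in $|\psi|$. Set $n=F^m$, $\alpha=\lfloor n^a\rfloor$ and $W=\lceil4\alpha/q\rceil$.

*Construction.* To *join* two sets of nodes is to add all edges between them. A *cell* is a set of $W$ nodes. A *wire* consists of a single node, its *gate*, followed by a sequence of cells, with each part joined to the next.

Each fact has a *bank* of $W$ nodes, called *fuses*. A *supply wire* for a fact has $W+2$ cells, and its cell $i+2$ is joined to the $i$-th fuse of that fact's bank.

The index case is the gate of a wire called the *clock*. Between its first and last cells, the clock has a *slot* of $2W$ consecutive cells for each step of the game. Its last cell is joined to the whole bank of the goal. The following gadget is attached to the first cell of each slot.

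- For a coin, the gadget is a path $v_0,\dots,v_j$. The node $v_0$ is joined to the clock cell, and $v_j$ is the gate of a supply wire for the coin's fact. We identify success of the coin with the event that all $j$ forward arcs of the path are live.
- For a move, the gadget is a balanced binary tree of wires with one leaf per rule. Each internal wire has two cells, and its second cell is joined to the gates of its two children. The root's gate is joined to the clock cell. The leaf for a rule is a supply wire for its conclusion, and the second cell of this wire is joined to the whole bank of every premise.

These parts have $O(UF^{120}W^2)$ nodes, which is at most $n/2$ by (2). The remaining nodes form a clique, the *reservoir*, which is joined to every fuse.

*Typical runs.* Call a run of the epidemic *typical* if the following hold in every round.

1. Every susceptible node adjacent to at least $\alpha$ spreaders is infected.
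2. If a spreader is joined to a wholly susceptible cell, or to the wholly susceptible reservoir, then at least a $q/2$ fraction of that set is infected.

Under any policy, the Chernoff and union bounds show that a run is typical except with probability $n^3e^{-\Omega(\alpha)}\le1/n$.

Consider a typical run with budget at most $\alpha$. A *breach* occurs when a fuse becomes a spreader. The first breach infects at least $qn/4$ nodes of the reservoir, of which at least $\alpha$ spread. The whole reservoir is then infected.

Before a breach, a wire can be entered only through its gate. If the gate spreads, the first cell receives at least $qW/2-\alpha\ge\alpha$ spreaders. Each later cell is then wholly infected in turn, one per round, and has at least $W-\alpha\ge\alpha$ spreaders. Nodes of the first cell that are infected late have no susceptible neighbors. Thus a wire cannot be stopped or delayed once its gate spreads. Each gadget finishes in $W+O(\log n)<2W$ rounds, before the next slot begins. We say that the epidemic *fires* a rule if the gate of its leaf becomes a spreader.

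*Completeness.* Suppose $\psi$ is true. A policy with budget 1 follows the frugal prover and leaves the coin paths alone. To fire no rule in a move, it quarantines the root's gate. To fire one rule, it follows the tree toward that leaf and quarantines the other child's gate at each branching. While a supply wire runs, it quarantines the single fuse exposed in each round, if that fuse is susceptible.

In a typical run, the bank of every fact that holds is then entirely recovered, so exposing the premises of a fired rule has no effect. If the prover wins, exposing the goal's bank has no effect either. In that case each step causes $O(W^2)$ infections. The remaining runs have probability at most $1/n+e^{-F}\le2/n$. Hence $\mathrm{OPT}(1)\le k:=C_1F^{120}W^2$ for a constant $C_1$.

*Soundness.* Suppose $\psi$ is false, and fix a policy with budget $\alpha$. Define a prover that simulates the epidemic under this policy, slot by slot. At a coin, it draws the arcs of the path conditionally on the coin's outcome. At a move, it fires the rules that the epidemic fires. It stops if the run becomes atypical, if a breach occurs, or if continuing would be illegal or would exceed $U$ rules. Until it stops, it never needs the outcome of a future coin. It is therefore a valid $U$-bounded prover.

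Consider a typical run with no breach in which at most $U$ rules are fired. By induction on the steps, all firings are legal, and the bank of every fact that does not hold is wholly susceptible. Indeed, firing a rule with a missing premise would infect all $W>\alpha$ fuses of that bank in one round, which is a breach. For the same reason, the goal must hold when the clock reaches its last cell. So the prover wins in every such run.

By Lemma 2, with probability at least $3/4-1/n\ge1/2$, the run is typical and either has a breach or fires more than $U$ rules. A breach causes at least $n/2\ge UW^2$ infections. Without a breach, each fired rule causes at least $W^2$ infections. By (2), for large $F$,
$$\mathrm{OPT}(\alpha)\ge\frac{UW^2}{2}=\frac{F^{d-120}}{2C_1}\,k>4n^bk.$$

Finally, outbreak sizes lie in $[1,n]$, so polynomially many simulations estimate the value of a polynomial-time policy within a factor $3/2$. Applying this to an $(n^a,n^b)$-approximation with $B=1$ would decide $\psi$. ∎

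**Remark.** Suppose the input may include people who never comply. Make all members of cells such people, and shrink the cells to $w=\lceil\ln^2n\rceil$ nodes, keeping the sizes of banks and the lengths of wires. In the first condition of typicality, replace $\alpha$ by $qw/2$. The same proof then applies with $Ww$ in place of $W^2$, and gives hardness whenever $a+b<1$. So the compliance assumption in the next section cannot simply be dropped.

## 5 Approximation Algorithms for MinTotalInf

We now match Theorem 1. We first compete with a clairvoyant that has a total budget, and then convert the optimal policy into such a clairvoyant. Throughout, $\ell=\lceil\ln n\rceil$.

### 5.1 WatchList

The algorithm simulates an outbreak and isolates the best set $X$ for that simulation. It marks a sparse random set of the nodes that were spared. It then lists $X$, together with every node that could have passed the disease on to a mark in the simulation. The real epidemic is independent of the simulation, but we will show that it meets the list only a few times per round.

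---

**Algorithm 1: WatchList$(K,k,\epsilon)$**

1. Set $\eta=\epsilon/5$, $\mu=9K\ell/(\eta k)$, $\rho=\mu/(1+\mu)$ and $B'=\lceil225K\ell/(q\epsilon^2)\rceil$.
2. If $\mu>\eta$, set $L=V$ and go to step 6.
3. Draw $\lceil6\ell/\eta\rceil$ independent sets of live arcs. Over these sets $\omega$ and all $X\subseteq V\setminus I_0$, choose a pair minimizing $\Phi(\omega,X)=\ell|X|+\mu|R(\omega,X)|$.
4. Mark each node outside $R(\omega,X)$ independently with probability $\rho$. Let $M$ be the marked set.
5. Let $D\supseteq M$ be the set of nodes that reach $M$ along $X$-open arcs of $\omega$. Set $L=X\cup D$.
6. In each round of the real epidemic, quarantine $C_t\cap L$, truncated arbitrarily to $B'$ nodes if necessary.

---

Step 3 requires one minimum cut per sample. Split each node $v$ into an arc $v^{\rm in}\to v^{\rm out}$ of capacity $\ell$, or of infinite capacity if $v\in I_0$. Add infinite arcs $u^{\rm out}\to v^{\rm in}$ for $(u,v)\in\omega$, and from the source to $v^{\rm in}$ for $v\in I_0$. Connect every $v^{\rm in}$ to the sink with capacity $\mu$. The split arcs in a minimum cut form a minimizing set $X$.

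For the analysis, define the *exposure* of a run as
$$\Lambda=|I_0|+\sum_t\sum_{v\in C_t}p_t(v).$$
Its expectation equals the expected number of infections, and $\Lambda\le n^2$. Given $X$, $D$ and $x>0$, run the real epidemic with $Q_t=C_t\cap(X\cup D)$ and no truncation. Call this run *$x$-bad* if $\Lambda>x/\rho$, or if $|C_t\cap D|>x/q$ in some round.

We first study an idealized experiment, in which $X$ is fixed and marks may fall anywhere.

**Lemma 3.** *Fix $X\subseteq V\setminus I_0$. Draw $\omega$, mark every node of $V$ independently with probability $\rho$, and define $D$ as in step 5. Let $\mathcal S$ be the event that $R(\omega,X)$ contains no mark. For an independent real epidemic,*
$$\Pr[\mathcal S\text{ holds and the run is }x\text{-bad}]\le(n+1)e^{-x}.$$

*Proof.* Consider the simulated epidemic on $\omega$ in which contacts in $X$ are always quarantined, and write its quantities with tildes. It infects exactly $R(\omega,X)$. The event $\mathcal S$ is equivalent to $D\cap I_0=\emptyset$, and also to $D\cap R(\omega,X)=\emptyset$.

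*Coupling.* For a fixed set $D_0$, the event $D=D_0$ says that $M\subseteq D_0$, that every node of $D_0$ reaches $M$ along $X$-open arcs within $D_0$, and that no $X$-open arc enters $D_0$ from outside. It depends only on $M$ and on the arcs whose heads lie in $D_0$. So, given $D$, the arcs with heads outside $D$ have their original distribution.

We may therefore generate the real live arcs by copying $\omega$ on arcs with heads outside $D$, and drawing the other arcs afresh. The result has the correct distribution and is independent of $D$. Since $\mathcal S$ and the policy are determined by $D$, this coupling preserves the probability in the lemma.

On $\mathcal S$, induction shows that $I_t=\tilde I_t$ and $\tilde S_t\setminus D\subseteq S_t\subseteq\tilde S_t$ for all $t$. Indeed, a node outside $D$ is infected, and spreads, in one epidemic exactly when it does so in the other. A node in $D$ is never infected in the simulation, and never spreads in reality. Hence $C_t\subseteq\tilde C_t$ and $\Lambda\le\tilde\Lambda$. It remains to bound the simulated quantities.

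*Contacts in $D$.* Fix $t$. Condition on the simulation before round $t$, on $M$, and on the arcs inside $\tilde S_t$. This determines the set $D_t$ of nodes of $\tilde S_t$ that reach a mark along $X$-open arcs inside $\tilde S_t$. It reveals nothing about the arcs from $\tilde I_t$ to $\tilde S_t$.

On $\mathcal S$ we have $D\subseteq\tilde S_t$, and so $D_t=D$. The event $\mathcal S$ also requires every node of $\tilde C_t\cap D_t$ to escape infection in round $t$. This has conditional probability at most $(1-q)^{|\tilde C_t\cap D_t|}$. Therefore
$$\Pr[\mathcal S\text{ and }|\tilde C_t\cap D|>x/q]\le e^{-x}.$$

*Exposure.* Let $N_t$ be the number of simulated infections in round $t$. Given the earlier rounds,
$$\mathbb E[(1-\rho)^{N_t}]=\prod_{v\in\tilde C_t}(1-\rho\,\tilde p_t(v))\le\exp\Big(-\rho\sum_{v\in\tilde C_t}\tilde p_t(v)\Big).$$
We also have $(1-\rho)^{|I_0|}\le e^{-\rho|I_0|}$ and $\Pr[\mathcal S\mid\omega]=(1-\rho)^{|R(\omega,X)|}$. Iterating over the rounds gives
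$$\mathbb E\big[\mathbf 1_{\mathcal S}\,e^{\rho\tilde\Lambda}\big]=\mathbb E\big[(1-\rho)^{|R(\omega,X)|}e^{\rho\tilde\Lambda}\big]\le1.$$
By Markov's inequality, $\Pr[\mathcal S\text{ and }\tilde\Lambda>x/\rho]\le e^{-x}$. A union bound over this event and the at most $n$ rounds completes the proof. ∎

**Theorem 2.** *Let $K\ge1$, $1\le k\le n$ and $\epsilon\in(0,1)$. Suppose there are sets $X^*(\omega)\subseteq V\setminus I_0$, depending arbitrarily on $\omega$, with*
$$\mathbb E|X^*(\omega)|\le K,\qquad\mathbb E|R(\omega,X^*(\omega))|\le k.$$
*Then Algorithm 1 has at most $(1+\epsilon)k$ expected infections. It runs in time polynomial in the input size and $1/\epsilon$, and never quarantines more than $\lceil225K\ell/(q\epsilon^2)\rceil$ nodes in a round.*

*Proof.* The running time and the budget hold by construction.

Suppose first that $\mu>\eta$, that is, $k<225K\ell/\epsilon^2$. Every node infected in round 0 lies in $R(\omega,X^*(\omega))$, so $|I_0|+\sum_{v\in C_0}p_0(v)\le k$. In particular $|C_0|\le k/q\le B'$. The algorithm quarantines all of $C_0$ and has at most $k$ expected infections.

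Now suppose $\mu\le\eta$. Then $k\ge9K\ell/\eta^2$, so step 3 draws at most $n$ samples. Define
$$\Phi^*=(1+\eta)(K\ell+\mu k),\qquad x=(1+2\eta)\mu k.$$
Then $x-\Phi^*=(8-\eta)K\ell\ge7\ell$. By Markov's inequality, a sample has $\min_X\Phi(\omega,X)>\Phi^*$ with probability at most $1/(1+\eta)$. So the chosen pair has $\Phi>\Phi^*$ with probability at most $(1+\eta)^{-6\ell/\eta}\le n^{-3}$.

We next compare the algorithm with the experiment of Lemma 3. Let $P(\omega)$ and $P(M)$ denote the product distributions used there. Consider a triple $(X,\omega,M)$ with $\Phi(\omega,X)\le\Phi^*$. The algorithm can produce it only if $M\cap R(\omega,X)=\emptyset$. It chooses $\omega$ with probability at most $nP(\omega)$, and then chooses $M$ with probability $P(M)(1-\rho)^{-|R(\omega,X)|}$. Since $(1-\rho)^{-1}=1+\mu\le e^\mu$, the triple has probability at most
$$n\,e^{\Phi^*-\ell|X|}\,P(\omega)P(M).$$
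We sum over triples and apply Lemma 3 for each $X$. Using $\sum_Xe^{-\ell|X|}\le(1+1/n)^n\le e$, we obtain
$$\Pr[\Phi\le\Phi^*\text{ and the run is }x\text{-bad}]\le e\,n(n+1)\,e^{\Phi^*-x}\le n^{-3}.$$

Thus, except with probability $2n^{-3}$, we have $\Phi\le\Phi^*$ and the untruncated run is not $x$-bad. On this event, every round satisfies
$$|C_t\cap L|\le|X|+x/q\le2x/q\le B',$$
so truncation changes nothing. On the same event,
$$\Lambda\le x/\rho=(1+2\eta)(1+\mu)k\le(1+4\eta)k.$$
The untruncated policy therefore has $\mathbb E\Lambda\le(1+4\eta)k+2/n$ expected infections, and truncation adds at most $n\cdot2n^{-3}$. Since $\eta k\ge9$, the total is at most $(1+5\eta)k=(1+\epsilon)k$. ∎

### 5.2 Competing with the Optimal Policy

An optimal policy may run for many rounds, and so use many quarantines in total. However, an epidemic that is both long and small has an early round with few infections, and it can be ended there.

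**Lemma 4.** *For every $B\ge1$ there are sets $X^*(\omega)\subseteq V\setminus I_0$ with*
$$\mathbb E|X^*(\omega)|\le2\sqrt{B\cdot\mathrm{OPT}(B)},\qquad\mathbb E|R(\omega,X^*(\omega))|\le\mathrm{OPT}(B).$$

*Proof.* Run an optimal deterministic policy on $\omega$, and let $N$ be the number of infections. Among the first $\lceil\sqrt{N/B}\,\rceil$ rounds, some round $t$ has at most $\sqrt{BN}$ new infections. Rounds after the end of the epidemic count as having none.

Let $X^*(\omega)$ consist of all nodes infected in round $t$, together with the nodes infected while quarantined in earlier rounds. Then $R(\omega,X^*(\omega))$ is the set infected by the end of round $t$, so it has at most $N$ nodes. Also $|X^*(\omega)|\le Bt+\sqrt{BN}\le2\sqrt{BN}$. Take expectations and apply Jensen's inequality. ∎

**Theorem 3.** *There are an absolute constant $C$ and a randomized policy with the following properties. Given an instance, $\epsilon\in(0,1)$ and a budget $B'$, the policy runs in time polynomial in the input size and $1/\epsilon$, and never exceeds $B'$ quarantines in a round. Its expected number of infections is at most $(1+\epsilon)\mathrm{OPT}(B)$ for every $B\ge1$ such that*
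$$B'\ge\frac{C\log n}{q\epsilon^2}\sqrt{B\cdot\mathrm{OPT}(B)}.$$

*Proof.* Let $\delta=\epsilon/10$, and let $K$ be the largest integer with $225K\ell/(q\delta^2)\le B'$. If $K=0$, the policy does nothing. For large enough $C$, the hypothesis gives $K\ge2\sqrt{B\cdot\mathrm{OPT}(B)}$.

Consider WatchList$(K,k,\delta)$ for each $k$ of the form $\min\{n,(1+\delta)^i\}$ with $i\ge0$. All these candidates respect the budget. One of them has $\mathrm{OPT}(B)\le k\le(1+\delta)\mathrm{OPT}(B)$. By Lemma 4 and Theorem 2, it has at most $(1+\delta)^2\mathrm{OPT}(B)$ expected infections.

Polynomially many simulations estimate the values of all candidates within a factor $1+\delta$, except with probability $\delta/n$. We run the candidate with the least estimate. Its expected number of infections is at most $(1+\delta)^4\mathrm{OPT}(B)+\delta\le(1+\epsilon)\mathrm{OPT}(B)$. ∎

**Theorem 4.** *Fix $q\in(0,1)$ and $a,b>0$, and consider MinTotalInf with full compliance and transmission probabilities at least $q$. If $2a+b>1$, there is a randomized polynomial-time $(n^a,n^b)$-approximation. If $2a+b<1$, there is none unless PSPACE = BPP.*

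*Proof.* The second claim is Theorem 1, applied with any rational probability in $[q,1)$.

For the first, use Theorem 3 with $B'=\lfloor n^aB\rfloor$ and $\epsilon=1/2$. If $\mathrm{OPT}(B)\ge n^{1-b}$, every policy has ratio at most $n^b$. Otherwise $\sqrt{B\cdot\mathrm{OPT}(B)}\le Bn^{(1-b)/2}$, and $(1-b)/2<a$. For large $n$, the hypothesis of Theorem 3 then holds, and the ratio is at most $3/2\le n^b$. Instances with boundedly many nodes can be solved exactly. ∎

The exponent $1/2$ in Theorem 3 is thus optimal unless PSPACE = BPP. A sufficient budget of $B\cdot\mathrm{OPT}(B)^{1/2-\gamma}\,\mathrm{polylog}(n)$, for a constant $0<\gamma<1/2$, would give an $(n^{(1-\gamma)/2},n^{\gamma/2})$-approximation.

## 6 Practical Implementation

All of the computation in WatchList takes place once the index cases are known and before tracing begins. Afterward, a tracer only checks whether each reported contact is on the list. No further optimization, and no information about a contact's own contacts, is needed during the outbreak.

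Building the list does require the network and its transmission probabilities. The budget bound also grows as the smallest transmission probability shrinks. We have not optimized the constants or evaluated the policy experimentally.

## 7 Conclusions

For full compliance and transmission probabilities bounded below, we have determined the trade-off between budget and infections that efficient contact tracing can guarantee over an entire epidemic. A fixed watch list nearly matches the optimal adaptive policy once its budget exceeds the geometric mean of $B$ and $\mathrm{OPT}(B)$ by a logarithmic factor. Improving the exponent of this trade-off is PSPACE-hard.

Our results leave open the boundary $2a+b=1$, and the case in which everyone complies with a fixed probability below one. It would also be useful to build a watch list from partial knowledge of the network, and to add the fairness constraints of Li et al. [2021].
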